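# Uniform Inference on the Density of Individual Treatment Effects in Nonseparable Triangular Models without Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Marmer and Yu (2023) construct a jackknife multiplier bootstrap confidence band for the density of the individual treatment effect in a triangular model with a binary treatment and a binary instrument. Their result covers bandwidths $h\asymp n^{-\lambda}$ with $1/5<\lambda<1/4$, and their bound on the coverage error is at best of order $n^{-1/43}$. This paper couples the underlying two-step density estimator with a Gaussian process at the rate $\log n/\sqrt{nh}$, which is the Komlós–Major–Tusnády rate for observed treatment effects. The coupling holds even for $\lambda>1/2$, where the estimator is asymptotically independent of its linear representation. We obtain a band with a pivotal critical value that is valid for all $1/5<\lambda<1$ and attains a coverage error of $O(n^{-1/3}\log^{4/3}n)$. We also show that the original band is valid for $1/5<\lambda<1/2$ and that the limit $1/2$ cannot be raised.

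## 1 Introduction

The distribution of individual treatment effects (ITEs) describes heterogeneity that average effects conceal. Vuong and Xu (2017) identify it under rank invariance in a nonseparable triangular model. Feng, Vuong and Xu (2019, FVX hereafter) estimate each ITE and apply a kernel density estimator to the resulting pseudo ITEs. Ma, Marmer and Yu (2023, MMY hereafter) show that the first step contributes to the asymptotic variance of this estimator. Their main theorem establishes the validity of a uniform confidence band (UCB) based on the jackknife multiplier bootstrap (JMB) of Chen and Kato (2020). Ma, Marmer and Yu (2025) prove weak convergence of the empirical distribution function of the pseudo ITEs. To our knowledge, MMY's bounds remain the best available for the density.

Our first contribution is a Gaussian coupling for the FVX estimator at the classical rate for one-step kernel estimators. MMY start from a linearization whose remainder bound contains $\log n/\sqrt{nh^3}$. We show that no refinement of that bound can cover all bandwidths: when $nh^2\to0$, the estimator and its linear term have the same normal limit but are asymptotically independent. We instead represent the empirical distribution function of the pseudo ITEs through time-changed Gaussian martingales, with a remainder of order $\log n/n$.

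Our second contribution concerns UCBs. We propose a band whose critical value depends only on the kernel and on the length of the interval relative to the bandwidth. We also determine the range of bandwidths for which MMY's own band is valid. The table summarizes the results for a second-order kernel and deterministic $h\asymp n^{-\lambda}$, omitting logarithmic factors.

| Band | Admissible $\lambda$ | Best coverage error bound |
|---|---|---|
| JMB (MMY, Theorems 4 and B2) | $(1/5,1/4)$ | $n^{-1/43}$ |
| Constant-width nonparametric bootstrap (MMY, Theorem C2) | $(1/5,1/3)$ | $n^{-1/33}$ |
| JMB (Theorem 5 below) | $(1/5,1/2)$ | $n^{-1/6}$ |
| Pivotal (Theorem 4 below) | $(1/5,1)$ | $n^{-1/3}$ |

The paper belongs to the literature on Gaussian approximation of nonparametric estimators. Recent results for empirical processes, sums and $U$-statistics (Cattaneo and Yu, 2024; Imai and Koike, 2025; Cattaneo, Masini and Underwood, 2026) apply to the FVX estimator only after it has been expanded. Mayer and Wied (2026) obtain bands for a different density in a triangular model by linearization, under $\lambda<1/3$. Failure of asymptotic linearity at small bandwidths is studied in another setting by Cattaneo, Crump and Jansson (2014).

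Several of our ingredients have precedents. Csörgő and Révész (1978) show that the quantile process can be approximated more accurately than its Bahadur representation suggests. Eldan, Mikulincer and Zhai (2020) prove central limit theorems by comparing stochastic integrals driven by one Brownian motion. Calibration by a stationary Gaussian process goes back to Bickel and Rosenblatt (1973) and Konakov and Piterbarg (1984). Like MMY, we pass from couplings to coverage probabilities by the anti-concentration method of Chernozhukov, Chetverikov and Kato (2014).

Section 2 describes the model and the estimator. Section 3 presents the coupling, and Section 4 the confidence bands. Proofs are in the appendices.

## 2 Model and estimator

As in FVX and MMY, covariates are discrete and estimation is carried out within a covariate cell. We fix a cell, suppress it from the notation, and let $n$ be its sample size. The observations $(Y_i,D_i,Z_i)$ are i.i.d. and generated by
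$$Y=g_D(\epsilon),\qquad D=\mathbb 1(\eta\le s(Z)),\qquad Z\in\{0,1\}.$$
The ITE is $\Delta_i=\Delta(\epsilon_i)$, where $\Delta(e):=g_1(e)-g_0(e)$. Its distribution function and density are $F$ and $f$.

FVX estimate the counterfactual mapping $\phi_d:=g_d\circ g_{1-d}^{-1}$ as follows. Take the sample mean of
$$\mathbb 1(D_k=d)\,|Y_k-t|-\mathbb 1(D_k\ne d)\,\{2\cdot\mathbb 1(Y_k>y)-1\}\,t$$
over $\{k:Z_k=d\}$ and subtract its sample mean over $\{k:Z_k\neq d\}$. Then $\hat\phi_d(y)$ is any minimizer of this criterion over $t$ in the support of $g_d(\epsilon)$, which is treated as known. Let $\hat\phi^{(-i)}_d$ be the version that leaves out observation $i$.

Put $\hat Y_{id}:=Y_i$ if $d=D_i$ and $\hat Y_{id}:=\hat\phi_d^{(-i)}(Y_i)$ otherwise. The pseudo ITEs and the FVX estimator are
$$\hat\Delta_i:=\hat Y_{i1}-\hat Y_{i0},\qquad \hat f(v;h):=\frac1{nh}\sum_{i=1}^nK\Big(\frac{\hat\Delta_i-v}{h}\Big).$$

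On a compact interval $I$ of length $|I|>0$, we propose the band
$$CB(v):=\Big[\hat f(v;\hat h)\pm c_{1-\alpha}(\hat h)\,\frac{\hat\sigma(v)\|K\|_2}{\sqrt{n\hat h}}\Big].\tag{1}$$
The estimator $\hat\sigma$ is defined in Section 4.1, and $c_{1-\alpha}(h)$ is the $1-\alpha$ quantile of
$$T_h:=\sup_{0\le x\le |I|/h}\frac1{\|K\|_2}\Big|\int K(t-x)\,dW(t)\Big|,\tag{2}$$
where $W$ is a Brownian motion on $\mathbb R$. Our main result, Theorem 4, bounds the coverage error of (1).

## 3 Asymptotic properties

### 3.1 Assumptions

Let $M_{dz}(e):=\Pr[\epsilon\le e,D=d\mid Z=z]$. The sub-distribution function of $\epsilon$ among compliers is $\Gamma:=M_{11}-M_{10}=M_{00}-M_{01}$, and $\gamma:=\Gamma'$.

**Assumption 1 (DGP).** (a) $Z$ is independent of $(\epsilon,\eta)$, $0<\Pr[Z=1]<1$, and the support of $\epsilon$ is normalized to $[0,1]$. (b) $g_0$, $g_1$ and $\Gamma$ are strictly increasing on $[0,1]$. (c) The functions $g_d$ and $M_{dz}$ have Lipschitz third derivatives on $[0,1]$.

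**Assumption 2 (Interval).** $I$ lies in the range of $\Delta(\cdot)$ and contains neither $\Delta(0)$ nor $\Delta(1)$. Whenever $\Delta(e)\in I$, the numbers $\Delta'(e)$, $g_0'(e)$, $g_1'(e)$ and $\gamma(e)$ are nonzero.

Assumption 1 follows from the conditions of MMY's Theorem 4. Assumption 2 spells out nondegeneracy that their analysis also uses. Their variance formula divides by $\Delta'$, and they take the complier densities, which are proportional to $\gamma/g_d'$, to be bounded above and away from zero. We do not need their condition that all monotone pieces of $\Delta(\cdot)$ have the same image.

The standard errors use a second kernel $K_\zeta$ and a second bandwidth $\hat b$.

**Assumption 3 (Kernels).** $K$ and $K_\zeta$ are symmetric, supported on $[-1,1]$, twice continuously differentiable on $\mathbb R$, and integrate to one.

**Assumption 4 (Bandwidths).** There are deterministic sequences $h,b,\varepsilon_n,\delta_n\to0$ such that, with probability at least $1-\delta_n$, we have $|\hat h/h-1|\le\varepsilon_n$ and $b/2\le\hat b\le 2b$.

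### 3.2 Gaussian coupling and asymptotic distribution

We condition on the instruments. Let
$$n_z:=\#\{i:Z_i=z\},\qquad p_z:=n_z/n,\qquad \pi_i:=(-1)^{Z_i}/p_{Z_i},\qquad \varpi:=1/(p_0p_1).$$
All bounds are uniform over $p_1$ in a compact subset of $(0,1)$. By Hoeffding's inequality, they therefore also hold unconditionally.

Assumption 2 remains true on a compact interval $J$ that contains $I$ in its interior. The set $\mathcal E:=\Delta^{-1}(J)$ is a union of disjoint compact intervals $\mathcal E_1,\dots,\mathcal E_m\subset(0,1)$, each mapped diffeomorphically onto $J$. Let $e_j:J\to\mathcal E_j$ be the inverse maps and $\iota_j:=\operatorname{sign}e_j'$. With $H_d:=\sum_zp_zM_{dz}$, define
$$a:=-\frac{H_0'g_1'+H_1'g_0'}{\gamma\Delta'},\qquad \sigma^2(t):=\sum_{j=1}^m\{1+\varpi\, a(e_j(t))^2\}\,f_\epsilon(e_j(t))\,|e_j'(t)|.\tag{3}$$
Put $\sigma_K:=\sigma\|K\|_2$. Then $\sigma_K^2$ is MMY's asymptotic variance, evaluated at the sample frequencies $p_z$. On $J$, both $\sigma^2$ and $f=\sum_jf_\epsilon(e_j)|e_j'|$ are positive and have Lipschitz second derivatives.

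For independent Brownian bridges $\mathbb B_1,\mathbb B_2$ and $t\in J$, let
$$G(t):=\sum_{j=1}^m\iota_j\big\{\mathbb B_1(F_\epsilon(e_j(t)))+\sqrt{\varpi}\,a(e_j(t))\,\mathbb B_2(F_\epsilon(e_j(t)))\big\}.$$
This corresponds to the limit process in Ma, Marmer and Yu (2025). Write
$$\varphi_v(t):=h^{-1/2}K\Big(\frac{t-v}h\Big),\qquad \mathcal K_hx(v):=-\int\varphi_v'(t)x(t)\,dt,\qquad f_h(v):=h^{-1/2}\!\int\varphi_vf .$$
If $\hat F$ is the empirical distribution function of the pseudo ITEs, then
$$S_h(v):=\sqrt{nh}\,\{\hat f(v;h)-f_h(v)\}=\mathcal K_h[\sqrt n(\hat F-F)](v).$$
Let $\|\cdot\|_I$ denote the supremum norm on $I$.

**Theorem 1.** *Let Assumptions 1–3 hold, $h\log n\to0$ and $r_n:=\log n/\sqrt{nh}\to0$. For all large $n$, the sample and $G$ can be constructed on one probability space so that, for a constant $C$,*
$$\Pr\big[\|S_h-\mathcal K_hG\|_I>Cr_n\big]\le Cr_n .$$

Up to $o_p(1)$, the linear term in MMY's expansion of $S_h(v)$ is
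$$S_h^{\mathsf{lin}}(v):=n^{-1/2}\sum_{i=1}^n\{1+\pi_ia(\epsilon_i)\}\varphi_v(\Delta_i)-\sqrt{nh}\,f_h(v).$$

**Theorem 2.** *Let the conditions of Theorem 1 hold and fix $v\in I$.*

*(a) $S_h(v)/\sigma_K(v)\to_d\mathrm N(0,1)$.*

*(b) If also $nh^2\to0$, then $(S_h(v),S_h^{\mathsf{lin}}(v))/\sigma_K(v)$ converges in distribution to a pair of independent standard normal variables.*

**Remark 1.** MMY prove asymptotic normality for $\lambda<1/3$, while part (a) covers every $\lambda<1$. To understand part (b), note that the first step displaces the estimated ITEs by order $n^{-1/2}$. When $h\ll n^{-1/2}$, the individuals with $\hat\Delta_i$ within $h$ of $v$ are typically not those with $\Delta_i$ within $h$ of $v$.

## 4 Inference

### 4.1 Standard errors

Define
$$\begin{pmatrix}\hat\mu_d(y)\\ \hat\zeta_d(y)\end{pmatrix}:=\frac1{n\hat b}\sum_{i:D_i=d}K_\zeta\Big(\frac{Y_i-y}{\hat b}\Big)\begin{pmatrix}1\\ (-1)^d\pi_i\end{pmatrix}.$$
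At $y=g_d(e)$ these estimate $\mu_d(y):=H_d'(e)/g_d'(e)$ and $\zeta_d(y):=\gamma(e)/g_d'(e)$. Apart from the sign of $\hat\zeta_0$, the $\hat\zeta_d$ are the estimators used by MMY. Dividing the numerator and denominator in (3) by $g_0'g_1'$ gives $a=(\mu_0+\mu_1)/(\zeta_1-\zeta_0)$. We therefore set
$$\hat a_i:=\frac{\hat\mu_0(\hat Y_{i0})+\hat\mu_1(\hat Y_{i1})}{\hat\zeta_1(\hat Y_{i1})-\hat\zeta_0(\hat Y_{i0})},\qquad \hat\sigma^2(v):=\frac1{n\hat b}\sum_{i=1}^nK_\zeta\Big(\frac{\hat\Delta_i-v}{\hat b}\Big)(1+\varpi\hat a_i^2).\tag{4}$$

**Theorem 3.** *Let Assumptions 1–4 hold and $\log n/(nb^2)\to0$. With probability $1-O(n^{-1}+\delta_n)$,*
$$\|\hat\sigma^2-\sigma^2\|_I\le C\big\{\sqrt{\log n/(nb^2)}+b^2\big\}.$$

### 4.2 Pivotal UCB

**Algorithm 1.** **Step 1:** Compute the pseudo ITEs and $\hat f(\cdot;\hat h)$. **Step 2:** Compute (4) with $\hat b$ of order $(\log n/n)^{1/6}$. **Step 3:** Obtain $c_{1-\alpha}(\hat h)$ by simulating (2). **Step 4:** Report (1).

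**Theorem 4.** *Let Assumptions 1–4 hold with $b\asymp(\log n/n)^{1/6}$, $nh/\log^3n\to\infty$ and $nh^5\log n\to0$. Then*
$$\Pr[f(v)\in CB(v)\text{ for all }v\in I]=1-\alpha+O\Big(\Big\{\sqrt{\frac{\log n}{nh}}+h+nh^5+\varepsilon_n\Big\}\log n+\delta_n\Big).$$
*If $\int u^2K(u)\,du=0$, the quantity $nh^5\log n$ can be replaced by $\sqrt{nh^7\log n}$ in both the condition and the bound.*

**Remark 2.** For deterministic bandwidths with $h\asymp(\log n/n)^{1/3}$, the error is $O(n^{-1/3}\log^{4/3}n)$. We do not claim that this rate is optimal. The gain does not depend on choosing a smaller bandwidth, and hence a wider band. Throughout their range of $\lambda$, MMY's bound for the JMB band exceeds both $n^{-1/40}$ and $\sqrt{nh^5}$, while ours is $O((n^{-1/5}+nh^5)\log n)$. The standardized bias enters through its square, as it does for pointwise two-sided intervals (Hall, 1992).

**Remark 3.** MMY's bias-corrected estimator, computed with a common bandwidth, has a kernel with $\int u^2K=0$. At the conventional rate $h\asymp n^{-1/5}$, Theorem 4 then gives the error $O((n^{-1/5}+\varepsilon_n)\log n+\delta_n)$.

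### 4.3 Jackknife multiplier bootstrap UCB

We restate MMY's band in our notation, with $\varphi_v$ evaluated at the bandwidth $\hat h$. Define $\check Y_{kd}$ as $\hat Y_{kd}$, but using the full-sample $\hat\phi_d$. Let
$$\hat\xi_k:=\frac1{\hat\zeta_{1-D_k}(\check Y_{k,1-D_k})},\qquad \hat R_k:=\frac1n\sum_i\mathbb 1(Y_i\le\check Y_{kD_i}),\qquad \hat q_{ki}:=\hat\xi_k\{\mathbb 1(Y_i\le\check Y_{kD_i})-\hat R_k\}.$$
Put $Q_{ki}(v):=\varphi_v'(\hat\Delta_k)\hat q_{ki}$ and $U_i(v):=(n-1)^{-1}\sum_{k\ne i}Q_{ki}(v)$. With independent standard normal multipliers $\nu_i$, MMY's variance estimator and bootstrap process are
$$\hat V(v):=\frac1n\sum_i\varphi_v(\hat\Delta_i)^2-\hat h\hat f(v;\hat h)^2+\frac{\varpi}{n(n-1)(n-2)}\sum_{i,k,l\text{ distinct}}Q_{ki}(v)Q_{li}(v),$$
$$\hat S(v):=n^{-1/2}\sum_i\nu_i\big\{\varphi_v(\hat\Delta_i)-\hat h^{1/2}\hat f(v;\hat h)+\pi_iU_i(v)\big\}.$$
Their band is $CB_{\mathsf{jmb}}(v):=[\hat f(v;\hat h)\pm z^{\mathsf{jmb}}\{\hat V(v)/(n\hat h)\}^{1/2}]$. Here $z^{\mathsf{jmb}}$ is the $1-\alpha$ quantile of $\|\hat S/\hat V^{1/2}\|_I$ given the data.

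**Theorem 5.** *Let Assumptions 1–4 hold with $h\asymp n^{-\lambda}$ and $b\asymp n^{-\lambda_\zeta}$.*

*(a) If $1/5<\lambda<1/2$ and $0<\lambda_\zeta<1-\lambda$, then*
$$\Pr[f(v)\in CB_{\mathsf{jmb}}(v)\text{ for all }v\in I]=1-\alpha+O\big(\{\vartheta_n+nh^5+\varepsilon_n\}\log n+\delta_n\big),$$
*where $\vartheta_n:=\sqrt h+\sqrt{\log n/(nh^2)}+\sqrt{\log n/(nhb)}+b^2$.*

*(b) If $1/2<\lambda<1$, $0<\lambda_\zeta<1$ and $m=1$, then $\Pr[\min_{v\in I}\hat V(v)<0]\to1$. The band is thus undefined with probability approaching one.*

**Remark 4.** Part (a) strengthens MMY's Theorem 4 for the same procedure. With deterministic bandwidths, $\lambda=1/3$ and $\lambda_\zeta=1/5$, its bound is $O(n^{-1/6}\log^{3/2}n)$. The condition $m=1$ in part (b) holds in MMY's simulation design. Part (b) makes no claim about the nonnegative modification of $\hat V$ that they mention in a remark.

## Appendix A. Proofs of the theorems in Section 3

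### A.1 Notation and auxiliary results

Let $\ell:=\log n/n$ and $\rho:=\sqrt{\ell/h}$. Throughout, $n$ is large and "w.h.p." means with probability $1-O(n^{-1})$. The constants $c,C$, and those implicit in $O(\cdot)$, are nonrandom and uniform in the arguments and indices.

Let $\hat M_{dz}$ be the empirical version of $M_{dz}$ in the subsample $Z_i=z$. Put
$$\hat H_d:=\sum_zp_z\hat M_{dz},\qquad \hat\Gamma_1:=\hat M_{11}-\hat M_{10},\qquad \hat\Gamma_0:=\hat M_{00}-\hat M_{01}.$$

Call a function $x$ on a bounded interval *regular* if
$$|x(u)|\le C\sqrt\ell\quad\text{and}\quad|x(u)-x(u')|\le C\sqrt{(|u-u'|+\ell)\ell}.$$
Regularity is preserved under sums, multiplication by Lipschitz functions, Lipschitz changes of the argument, and addition of $O(\ell)$ terms.

By Bernstein's inequality on a grid of mesh $1/n$ and monotonicity, all $\hat M_{dz}-M_{dz}$ are regular w.h.p. On that event, an interval of length $b\ge\ell$ contains $O(nb)$ of the $\epsilon_i$. Similarly, let $x$ be a continuous martingale that starts at zero and has a Lipschitz bracket. It is a time-changed Brownian motion, so $n^{-1/2}x$ is regular w.h.p., with a constant determined by the Lipschitz constant and the interval.

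Suppose that $x$ is regular, $b\ge\ell$, and $\varphi\in C^1$ vanishes outside a bounded number of intervals of length $O(b)$. Subtracting a constant from $x$ on each interval gives
$$\Big|\int\varphi'x\Big|\le C\|\varphi'\|_\infty\, b\sqrt{b\ell}.\tag{A.1}$$

We use the following known results.

* **(F1)** (Komlós, Major and Tusnády, 1975.) The uniform empirical process can be coupled with a Brownian bridge so that their supremum distance is at most $C\log n/\sqrt n$ w.h.p.
* **(F2)** (Knight's theorem; Revuz and Yor, 1999, Theorem V.1.9.) Take continuous local martingales that start at zero, have zero cross-brackets and have brackets tending to infinity. If each is time-changed by the inverse of its own bracket, they become independent Brownian motions. Stochastic integrals commute with such time changes (ibid., Proposition V.1.5).
* **(F3)** A continuous martingale $x$ with $x_0=0$ satisfies $\Pr[\sup|x|>s,\ \langle x\rangle_\infty\le y]\le2e^{-s^2/(2y)}$.
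* **(F4)** (Dudley's and Borell's inequalities.) Suppose a centered Gaussian process on $I$ has standard deviations at most $s$, where $s\ge1/n$, and canonical metric at most $n^C|v-v'|$. Then its supremum norm is $O(s\sqrt{\log n})$, both in mean and w.h.p.
* **(F5)** (Anderson, 1955; Prékopa, 1973.) Let $\xi$ be a centered Gaussian vector and $\mathcal A$ a symmetric convex set. Then $y\mapsto\Pr[\xi+y\in\mathcal A]$ is even, log-concave and maximal at zero. Also, $\Pr[\xi\in\mathcal A]$ is nonincreasing in the covariance matrix with respect to the positive semidefinite order.
* **(F6)** (Anderson, Hall and Titterington, 1998; Fang and Koike, 2021, Lemma 2.2.) If $\mathsf n$ is the standard normal density on $\mathbb R^q$, then $\sum_{k,l}|\int_{\mathcal R}\partial_{kl}\mathsf n|\le C\log(q+2)$ for every rectangle $\mathcal R$.
* **(F7)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1.) If $T$ is the supremum norm of a bounded, separable, centered Gaussian process with unit variances, then $\sup_t\Pr[|T-t|\le x]\le4x(\mathrm ET+1)$.

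### A.2 Construction of the coupling

We construct two random clocks for each treatment status. The first tracks the individuals whose pseudo ITEs cross a given level. The second rescales the noise along the first so that elapsed time is nearly deterministic.

Choose disjoint compact intervals $\mathcal E_j^+$ that contain the $\mathcal E_j$ in their interiors, and a smooth function $\chi$ equal to one on $\mathcal E^+:=\bigcup_j\mathcal E_j^+$. We can arrange that $\operatorname{supp}\chi\subset(\underline u,\bar u)$ with $0<\underline u<\bar u<1$, and that $\gamma,\Delta',g_0',g_1'$ do not vanish on $\operatorname{supp}\chi$. Put
$$w_d:=-\frac{\chi\, g_{1-d}'}{\gamma\Delta'},$$
extended by zero, and redefine $a:=H_0'w_0+H_1'w_1$. On $\mathcal E^+$ this agrees with (3), and
$$g_1'w_1=g_0'w_0,\qquad \gamma\,(w_1-w_0)=1.\tag{A.2}$$

Let $\varsigma_{dz}(u):=M_{dz}'(u\wedge\bar u)^{1/2}$. This function is Lipschitz on $[\underline u,\infty)$. Indeed, for $u\in[\underline u,\bar u]$ and $|t|\le c$ we have $0\le M_{dz}'(u)+M_{dz}''(u)t+Ct^2$, which implies $(M_{dz}'')^2\le CM_{dz}'$.

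*First clock.* Under a measure $\mathbb Q$, let $\beta_{dz}$ be four independent Brownian motions. Let $\Pi$ be the projection onto $[1/2,2]$, and let $u_k:=kL\ell$ for a constant $L$ chosen below. Starting from $\tau_d(0)=0$, define recursively
$$\bar N_{dz}(u):=\int_0^u\varsigma_{dz}(\tau_d)\sqrt{\tau_d'}\,d\beta_{dz},\qquad A:=\sum_{d,z}\frac{(-1)^z}{\sqrt{p_z}}\bar N_{dz},$$
$$\tau_d':=\Pi\Big(\frac{u_{k+1}+n^{-1/2}w_d(u_k)A(u_k)-\tau_d(u_k)}{L\ell}\Big)\quad\text{on }(u_k,u_{k+1}].$$

*Second clock.* Let $\kappa_d$ solve, path by path,
$$\kappa_d(0)=0,\qquad \kappa_d'=\theta_d^2\,\tau_d',\qquad \theta_d(u):=\Pi\Big(1-\frac{\kappa_d(u)-u}h\Big)^{1/2}.$$

Both clocks are adapted and bi-Lipschitz. Apply (F2) to the four martingales $\int\sqrt{\tau_d'}\,d\beta_{dz}$ to obtain independent Brownian motions $W_{dz}$. Apply it again to $\int\sqrt{\kappa_d'}\,d\beta_{dz}$ to obtain independent Brownian motions $\tilde W_{dz}$. Set
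$$N_{dz}:=\int_0^\cdot\varsigma_{dz}\,dW_{dz},\qquad \tilde N_{dz}:=\int_0^\cdot\varsigma_{dz}\,d\tilde W_{dz}.$$
Then $\bar N_{dz}=N_{dz}\circ\tau_d$. Under $\mathbb Q$, the quadruples $N$ and $\tilde N$ have the same law. On $[0,\bar u]$, each consists of independent Gaussian martingales with variance functions $M_{dz}$.

*The sample.* Let $\bar p:=1-F_\epsilon(\bar u)>0$ and define $d\mathbb P:=\mathcal L(N)\,d\mathbb Q$, where
$$\mathcal L(N):=\prod_{z}\bar p^{-1/2}\exp\Big(-\frac{\{N_{0z}(\bar u)+N_{1z}(\bar u)\}^2}{2\bar p}\Big).$$
This is the density obtained by conditioning on $N_{0z}(\bar u)+N_{1z}(\bar u)+\xi_z=0$ for independent $\xi_z\sim\mathrm N(0,\bar p)$. Under $\mathbb P$, therefore, $N$ restricted to $[0,\bar u]$ is centered Gaussian and independent across $z$, with
$$\operatorname{Cov}(N_{dz}(u),N_{d'z}(u'))=\mathbb 1(d=d')M_{dz}(u\wedge u')-M_{dz}(u)M_{d'z}(u').$$
We call this the *bridge law*. Since $\mathcal L$ is bounded, events that hold w.h.p. under $\mathbb Q$ also hold w.h.p. under $\mathbb P$.

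Given $Z_i=z$, the variable $M_{D_iz}(\epsilon_i)+D_iM_{0z}(1)$ is uniform on $[0,1]$. Thus (F1), applied in each subsample, couples the sample with a process that has the bridge law. Draw the sample from its conditional law in that coupling, given $N|_{[0,\bar u]}$. Under $\mathbb P$ the sample has the correct distribution and, w.h.p.,
$$\hat M_{dz}=M_{dz}+n_z^{-1/2}N_{dz}+O(\ell)\quad\text{on }[0,\bar u].\tag{A.3}$$

Finally, let $\omega_z:=\sqrt{p_z}+(-1)^za/\sqrt{p_z}$. For any quadruple of functions $x$, put
$$\mathsf G[x](t):=\sum_j\iota_j\sum_{d,z}(\omega_zx_{dz})(e_j(t)).$$
If $x$ has the bridge law, then $\mathsf G[x]$ has the law of $G$. This is because the two sums $x_{0z}+x_{1z}$ are independent Brownian bridges evaluated at $F_\epsilon$, and the vectors $(\sqrt{p_0},\sqrt{p_1})$ and $\varpi^{-1/2}(p_0^{-1/2},-p_1^{-1/2})$ are orthonormal.

### A.3 Proofs

The four lemmas below assume the conditions of Theorem 1.

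**Lemma A1.** *If $L$ is a large enough constant, the following hold w.h.p.*

*(a) $\tau_d(u)=u+n^{-1/2}w_d(u)A(u)+O(\ell)$, and the functions $n^{-1/2}\bar N_{dz}$ and $\tau_d(u)-u$ are regular on $[0,2]$.*

*(b) $|\kappa_d(u)-u|\le C\rho h$ and $|\theta_d-1|\le C\rho$.*

*(c) For $u\le\underline u$, $\tau_d(u)=\kappa_d(u)=u$. For $u\ge\bar u-c$, $\tau_d(u)=u$ and $|\kappa_d(u)-u|\le1/n$.*

**Proof.** The bracket of $\bar N_{dz}$ has a Lipschitz constant that does not depend on $L$. Hence $n^{-1/2}\bar N_{dz}$ and $n^{-1/2}w_dA$ are regular w.h.p., with constants free of $L$.

The slope of $\tau_d$ in the first step is one. If $\Pi$ was inactive in step $k-1$, its argument in step $k$ is
$$1+\frac{(w_dA)(u_k)-(w_dA)(u_{k-1})}{\sqrt n\,L\ell}=1+O\Big(\frac{\sqrt{L+1}}{L}\Big).$$
For large $L$, induction shows that $\Pi$ is never active. Thus $\tau_d(u_{k+1})=u_{k+1}+n^{-1/2}(w_dA)(u_k)$ for all $k$. This proves (a) and the statements about $\tau_d$ in (c).

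Drop the index $d$, and put $y(u):=\tau(u)-u$ and $x(u):=\kappa(u)-u$. As long as $|x|\le h/2$, we have $x'=y'-x\tau'/h$. Solving this equation and integrating by parts,
$$x(u)=y(u)e^{-\tau(u)/h}+\int_0^u\{y(u)-y(r)\}\,\frac{\tau'(r)}h\,e^{-\{\tau(u)-\tau(r)\}/h}\,dr .$$
Since $y$ is regular, $y(0)=0$, $\tau'\in[1/2,2]$ and $h\ge\ell$, it follows that $|x|\le C\sqrt{h\ell}=C\rho h$. As $\rho\to0$, continuity shows that $|x|$ never reaches $h/2$. This proves (b).

On $[0,\underline u]$, $y$ vanishes and hence so does $x$. Beyond a fixed point smaller than $\bar u$, we have $y=0$ and $x'=-x/h$. Since $h\log n\to0$, we have $e^{-c/h}\le1/n$, and (c) follows. ∎

**Lemma A2.** *W.h.p., $\|\mathcal K_h\mathsf G[\bar N]-\mathcal K_h\mathsf G[\tilde N]\|_I\le Cr_n$ and $|N_{dz}(\bar u)-\tilde N_{dz}(\bar u)|\le Cr_n$.*

**Proof.** For a bounded deterministic $\psi$ supported in $[0,1]$, (F2) gives
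$$\int\psi\,d\bar N_{dz}-\int\psi\,d\tilde N_{dz}=\int\big\{\psi(u)\varsigma_{dz}(\tau_d)-\theta_d\,\psi(\kappa_d)\varsigma_{dz}(\kappa_d)\big\}\sqrt{\tau_d'}\,d\beta_{dz}(u).$$
By Lemma A1 and the Lipschitz property of $\varsigma_{dz}$, the bracket of this integral is w.h.p. at most
$$C\rho^2\int\psi^2+C\int\{\psi(u)-\psi(\kappa_d(u))\}^2du.\tag{A.4}$$
For $\psi=\mathbb 1_{[0,\bar u]}$, Lemma A1(b,c) shows that (A.4) is $O(\rho^2)$ and that $\bar N_{dz}(\bar u)=N_{dz}(\bar u)$. Since $r_n=\rho\sqrt{\log n}$, (F3) gives the second claim.

Let $\bar\varphi_v:=\varphi_v\circ\Delta$, which is supported in $\mathcal E$. For $x=\bar N$ or $x=\tilde N$, a change of variables and integration by parts give
$$\mathcal K_h\mathsf G[x](v)=-\sum_{d,z}\int\bar\varphi_v'\,\omega_zx_{dz}=\sum_{d,z}\int\psi_{vz}\,dx_{dz},\qquad \psi_{vz}(u):=(\omega_z\bar\varphi_v)(u)+\int_u^1\omega_z'\bar\varphi_v.\tag{A.5}$$
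The last integral is $O(\sqrt h)$, so $\int\psi_{vz}^2\le C$. Moreover, $\psi_{vz}'=\omega_z\bar\varphi_v'$ is $O(h^{-3/2})$ and vanishes outside $m$ intervals of length $O(h)$. Hence (A.4) is at most $C\rho^2+Ch\cdot h^{-3}(\rho h)^2=O(\rho^2)$.

By (F3) and a union bound, the first claim holds on a grid of mesh $n^{-3}$ in $I$. It extends to all of $I$ because, w.h.p., both processes have derivatives of order $h^{-3/2}\sqrt{\log n}$ in $v$. ∎

Define $\hat\epsilon_{id}:=g_d^{-1}(\hat Y_{id})$ and $\check\epsilon_{id}:=g_d^{-1}(\check Y_{id})$. Both equal $\epsilon_i$ when $d=D_i$.

**Lemma A3.** *The following hold w.h.p. under $\mathbb P$.*

*(a) $\max_{i,d}(|\hat\epsilon_{id}-\epsilon_i|+|\check\epsilon_{id}-\epsilon_i|)$ is bounded by a deterministic null sequence. If $\epsilon_i\in\mathcal E^+$, then*
$$\hat\Gamma_1(\hat\epsilon_{i1})-\hat\Gamma_0(\hat\epsilon_{i0})=O(1/n),\qquad \hat\epsilon_{id}-\epsilon_i=O(\sqrt\ell),\qquad \check\epsilon_{id}-\hat\epsilon_{id}=O(\ell).$$

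*(b) For a small enough constant $c_*>0$, if $u\in\mathcal E$ and $|\epsilon_i-u|\le c_*$, then $x_d:=\hat\epsilon_{id}-\tau_d(u)$ satisfies*
$$|\hat\Delta_i-\Delta(u)-\Delta'(u)x_d|\le\tfrac12|\Delta'(u)x_d|+C\ell,\qquad d=0,1 .$$

**Proof.** (a) Let $d=1-D_i$. Almost surely there are no ties. At $y=Y_i$ and $t=g_d(e)$, both one-sided $t$-derivatives of the FVX criterion, with or without observation $i$, equal
$$2\{\hat\Gamma_d(e)-\hat\Gamma_{1-d}(\epsilon_i)\}+O(1/n)=2\{\Gamma(e)-\Gamma(\epsilon_i)\}+O(\sqrt\ell).$$
Since $\Gamma$ is continuous and strictly increasing, every minimizer is uniformly close to $\epsilon_i$.

If $\epsilon_i\in\mathcal E^+$, the minimizer is interior, so zero lies between the two one-sided derivatives. This gives the first relation, and also its analogue for $\check\epsilon$. The second relation follows because $\gamma\ge c$ near $\mathcal E^+$. Finally, regularity of $\hat\Gamma_d-\Gamma$ shows that $x:=|\check\epsilon_{id}-\hat\epsilon_{id}|$ satisfies $cx\le C/n+C\sqrt{(x+\ell)\ell}$. Hence $x=O(\ell)$.

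(b) By Lemma A1(a), (A.2), (A.3) and Taylor's theorem,
$$g_1(\tau_1(u))-g_0(\tau_0(u))=\Delta(u)+O(\ell),$$
$$\hat\Gamma_1(\tau_1(u))-\hat\Gamma_0(\tau_0(u))=n^{-1/2}\{\gamma\,(w_1-w_0)-1\}(u)\,A(u)+O(\ell)=O(\ell).$$
Put $\bar x:=\max(|x_0|,|x_1|)$. In the rest of this proof, $C$ is free of $c_*$ and $C_*$ may depend on it. All arguments lie within $2c_*$ of $u$, and $\sqrt{(\bar x+\ell)\ell}\le c_*\bar x+C_*\ell$. Regularity therefore yields
$$|\hat\Gamma_d(\hat\epsilon_{id})-\hat\Gamma_d(\tau_d(u))-\gamma(u)x_d|\le Cc_*\bar x+C_*\ell .$$
Subtracting the cases $d=1$ and $d=0$ and using (a), we get $|x_1-x_0|\le Cc_*\bar x+C_*\ell$. Likewise,
$$|\hat\Delta_i-\Delta(u)-g_1'(u)x_1+g_0'(u)x_0|\le Cc_*\bar x+C\ell .$$
For small $c_*$, these two bounds give $\bar x\le2|x_d|+C_*\ell$ and $|\hat\Delta_i-\Delta(u)-\Delta'(u)x_d|\le Cc_*|x_d|+C_*\ell$. Now take $Cc_*\le\frac12\min_{\mathcal E}|\Delta'|$. ∎

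**Lemma A4.** *W.h.p. under $\mathbb P$,*
$$\hat F-F=n^{-1/2}\,\mathsf G[\bar N]+O(\ell)\quad\text{on }J,$$
*so $\hat F-F$ is regular. Moreover, $\hat F_{dj}(t):=n^{-1}\#\{i:D_i=d,\ \epsilon_i\in\mathcal E_j^+,\ \hat\Delta_i\le t\}$ is the sum of $\iota_jH_d(e_j(t))$, a regular function, and a term that does not depend on $t\in J$.*

**Proof.** Let $\iota_0:=\mathbb 1(\Delta(1)<\min J)$ and fix $t\in J$. Except at the roots $e_j(t)$,
$$\mathbb 1(\Delta(e)\le t)=\iota_0+\sum_{j=1}^m\iota_j\mathbb 1(e\le e_j(t)).$$
In particular, $F(t)=\iota_0+\sum_j\iota_jF_\epsilon(e_j(t))$.

If $\epsilon_i$ is farther than $c_*$ from every root, then $|\Delta_i-t|\ge c$. By Lemma A3(a), $\hat\Delta_i-t$ then has the sign of $\Delta_i-t$. If $\epsilon_i$ is within $c_*$ of $e_j(t)$, Lemma A3(b) shows that $\hat\Delta_i-t$ has the sign of $\iota_j\{\epsilon_i-\tau_{D_i}(e_j(t))\}$, unless this difference is at most $C\ell$ in absolute value. The exception concerns $O(\log n)$ observations. For all others,
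$$\mathbb 1(\hat\Delta_i\le t)=\iota_0+\sum_{j=1}^m\iota_j\mathbb 1\big(\epsilon_i\le\tau_{D_i}(e_j(t))\big).\tag{A.6}$$

For $u\in\mathcal E$, (A.3) and Lemma A1(a) give
$$\hat H_d(\tau_d(u))=H_d(u)+n^{-1/2}\Big\{H_d'w_dA+\sum_z\sqrt{p_z}\,\bar N_{dz}\Big\}(u)+O(\ell).$$
Summed over $d$, the expression in braces equals $\sum_{d,z}\omega_z\bar N_{dz}$, and $H_0+H_1=F_\epsilon$. Averaging (A.6) over all $i$ proves the first claim. Summing it over those $i$ with $D_i=d$ and $\epsilon_i\in\mathcal E_j^+$ proves the second. ∎

**Proof of Theorem 1.** Since $\|\mathcal K_hx\|_I\le Ch^{-1/2}\|x\|_J$, Lemmas A2 and A4 give $\|S_h-\mathcal K_h\mathsf G[\tilde N]\|_I\le Cr_n$ w.h.p.

The function $\mathcal L$ is bounded and Lipschitz in the values at $\bar u$. By Lemma A2, for every measurable set $\mathcal B$ of paths on $[0,\bar u]$,
$$\big|\mathbb P[\tilde N\in\mathcal B]-\mathrm E_{\mathbb Q}[\mathcal L(\tilde N)\mathbb 1(\tilde N\in\mathcal B)]\big|\le\mathrm E_{\mathbb Q}|\mathcal L(N)-\mathcal L(\tilde N)|\le Cr_n .$$
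The subtracted term is the probability of $\mathcal B$ under the bridge law. By maximal coupling, an extension of the space carries a process $N^\circ$ that has the bridge law and equals $\tilde N$ on $[0,\bar u]$ with probability at least $1-Cr_n$. Take $G:=\mathsf G[N^\circ]$. ∎

**Proof of Theorem 2.** Put $\psi_z:=\omega_z\bar\varphi_v$. Lemma A4 and (A.5) give the first relation below. The second follows from (A.3) and (F2).
$$S_h(v)=\sum_{d,z}\int\psi_z\,d\bar N_{dz}+o_p(1),\qquad S_h^{\mathsf{lin}}(v)=\sum_{d,z}\int(\psi_z\circ\tau_d)\,d\bar N_{dz}+o_p(1).$$
Under $\mathbb Q$, the two sums are terminal values of continuous martingales. The bracket of the second is
$$\sum_{d,z}\int\psi_z^2\,dM_{dz}=\int\varphi_v^2\sigma^2=\sigma_K^2(v)+o(1).$$
The bracket of the first has $M_{dz}\circ\tau_d$ in place of $M_{dz}$. Since $M_{dz}\circ\tau_d-M_{dz}$ is regular, (A.1) shows that the two brackets differ by $O(\rho)$ w.h.p.

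Now consider the two martingales $\bar N_{0z}+\bar N_{1z}$ stopped at $\bar u$. They are orthogonal and, w.h.p., have brackets $F_\epsilon(\bar u)$. Their cross-brackets with the preceding two martingales are $O(\sqrt h)$.

Suppose that $nh^2\to0$. By Lemma A1(a) and the continuity of $N$,
$$\sqrt n\,\{\tau_d(u)-u\}=w_d(u)\sum_{d',z}(-1)^zp_z^{-1/2}N_{d'z}(u)+o_p(1)\quad\text{at }u=e_j(v).$$
The leading term is normal with variance bounded away from zero, so $|\tau_d(u)-u|/h\to\infty$ in probability. The supports of $\psi_z$ and $\psi_z\circ\tau_d$ are then disjoint with probability approaching one. Thus the first two martingales have zero cross-bracket.

The central limit theorem for continuous martingales now gives (a) and (b) under $\mathbb Q$. It also gives asymptotic independence from the arguments of $\mathcal L(N)$. Since $\mathcal L$ is bounded and continuous with mean one, the same limits hold under $\mathbb P$. ∎

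## Appendix B. Proofs of the theorems in Section 4

We work on the event in Assumption 4. Its complement contributes $\delta_n$ after integration over the instruments. Lemmas A1(a), A3 and A4 do not involve the bandwidths.

**Proof of Theorem 3.** Apply (A.1) to $\hat H_d-H_d$ and $\hat\Gamma_d-\Gamma$. Near $g_d(\mathcal E^+)$, the estimators $\hat\mu_d$ and $\hat\zeta_d$ differ by $O(\sqrt{\ell/b})$ from the kernel convolutions of $\mu_d$ and $\zeta_d$. These convolutions are uniformly Lipschitz and have bias $O(b^2)$. As $\zeta_1-\zeta_0=-\gamma\Delta'/(g_0'g_1')$ is bounded away from zero, Lemma A3(a) gives
$$\hat a_i=a(\epsilon_i)+O(\sqrt{\ell/b}+b^2)\quad\text{for }\epsilon_i\in\mathcal E^+ .$$

By the same lemma, only $O(nb)$ observations contribute to $\hat\sigma^2(v)$, and they have $\epsilon_i\in\mathcal E$. Replacing $(\hat a_i,\hat\Delta_i)$ by $(a(\epsilon_i),\Delta_i)$ in (4) therefore costs $O(\sqrt\ell/b+b^2)$. By (A.1) and (3), the resulting average is $\sigma^2(v)+O(\sqrt{\ell/b}+b^2)$. ∎

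The next two lemmas compare $\mathcal K_hG$ with $X_h(v):=\int\varphi_v\sigma\,dW$. Let $\mathcal J_hr(v):=\int\varphi_v(t)r(t)\,dt$. For an independent Brownian motion $W^\dagger$, let $R(t):=\sum_j|e_j'(t)|\,W^\dagger(e_j(t))$.

**Lemma B1.** *There are $C_0,c_0>0$ such that every $\varphi\in C^1(\mathbb R)$ supported in $J$ satisfies*
$$\Big|\operatorname{Var}\!\int\varphi'G-\int\varphi^2\sigma^2\Big|\le C_0^2\operatorname{Var}\!\int\varphi R,\qquad \min\Big\{\operatorname{Var}\!\int\varphi'G,\ \int\varphi^2\sigma^2\Big\}\ge c_0\int\varphi^2 .$$

**Proof.** Put $\bar\varphi:=\varphi\circ\Delta$, $\Phi(u):=\int_u^1\bar\varphi$ and $\Theta(u):=\int_u^1a'\bar\varphi$. As in (A.5),
$$\operatorname{Var}\!\int\varphi'G=\operatorname{Var}\bar\varphi(\epsilon)+\varpi\operatorname{Var}\{(a\bar\varphi+\Theta)(\epsilon)\},\qquad \int\varphi^2\sigma^2=\int(1+\varpi a^2)\bar\varphi^2f_\epsilon .$$
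The difference between these two quantities is
$$-\Big(\int\chi f_\epsilon\bar\varphi\Big)^2+\varpi\Big\{2\int af_\epsilon\bar\varphi\,\Theta+\int\Theta^2f_\epsilon-\Big(\int(a\bar\varphi+\Theta)f_\epsilon\Big)^2\Big\}.\tag{B.1}$$

Integration by parts gives $\Theta=a'\Phi+\Theta_1$, where $\Theta_1(u):=\int_u^1a''\Phi$. Hence $\|\Theta\|_2+\|\Theta_1\|_\infty+\|\Theta_1'\|_2\le C\|\Phi\|_2$, with norms taken on $[0,1]$. For $k\in C^1$ with compact support in $(0,1)$,
$$\int k\bar\varphi=\int k'\Phi,\qquad \int k\bar\varphi\,\Phi=\tfrac12\int k'\Phi^2 .$$
Use the first identity with $k=\chi f_\epsilon$, $af_\epsilon$ and $af_\epsilon\Theta_1$, and the second with $k=aa'f_\epsilon$. This shows that (B.1) is $O(\|\Phi\|_2^2)$. The first claim follows because $\|\Phi\|_2^2=\operatorname{Var}\int\bar\varphi\,W^\dagger=\operatorname{Var}\int\varphi R$.

By the Cauchy–Schwarz inequality, $\operatorname{Var}\bar\varphi(\epsilon)\ge\Pr[\epsilon\notin\mathcal E]\int\varphi^2f$. Since $\Pr[\epsilon\notin\mathcal E]>0$ and $\sigma^2\ge f\ge c$ on $J$, the second claim follows. ∎

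**Lemma B2.** *Let $\mathbb Y$ be $\mathcal K_hG$ or $X_h$, and let $\mathcal A_t:=\{y:\|y/\sigma_K\|_I\le t\}$. For all $t$ and all bounded measurable $r$,*
$$0\le\Pr[\mathbb Y\in\mathcal A_t]-\Pr[\mathbb Y+\mathcal J_hr\in\mathcal A_t]\le Ch\|r\|_\infty^2\log n .$$

**Proof.** By continuity of the paths, it suffices to treat finite subsets of $I$, with a constant that does not depend on the subset. The lower bound is (F5).

Cover $J$ by consecutive intervals $B_k$ of length $2h$. Write $r=r_{\rm e}+r_{\rm o}$, where the two parts are supported on the even and the odd intervals. By log-concavity, the probability at $r$ is at least the smaller of the probabilities at $2r_{\rm e}$ and $2r_{\rm o}$. We treat the former; the latter is identical.

By Lemma B1, $\mathbb Y$ has the law of $\sqrt{c_0}\int\varphi_v\,dW$ plus an independent centered Gaussian vector. For even $k$ with $s_k:=\|r\mathbb 1_{B_k}\|_2>0$, let $\xi_k:=s_k^{-1}\int_{B_k}r\,dW$. These are independent standard normal variables. Projecting $W$ on them gives
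$$\mathbb Y(v)+2x\,\mathcal J_hr_{\rm e}(v)=\mathbb Y^\perp(v)+\sqrt{c_0}\sum_k\Big(\xi_k+\frac{2xs_k}{\sqrt{c_0}}\Big)\frac1{s_k}\int_{B_k}\varphi_vr ,$$
where $\mathbb Y^\perp$ is independent of $(\xi_k)$.

For each $v$, at most one term of the sum is nonzero. Given $\mathbb Y^\perp$, the event in question therefore states that $(\xi_k+2xs_k/\sqrt{c_0})_k$ lies in a rectangle. By (F6), the second derivative of its probability with respect to $x$ is bounded in absolute value by $C\max_ks_k^2\log n\le Ch\|r\|_\infty^2\log n$. The unconditional probability is even in $x$, so Taylor's theorem between $x=0$ and $x=1$ completes the proof. ∎

Let $\Psi_h$ be the distribution function of $T_h$. Note that $T_h$ has the law of $\|\mathcal K_hW\|_I/\|K\|_2$. For a random variable $T$, put $\mathsf d(T):=\sup_t|\Pr[T\le t]-\Psi_h(t)|$. By (F4) and (F7), $\Psi_h$ is continuous and
$$\mathsf d(T')\le\mathsf d(T)+Cx\sqrt{\log n}+\Pr[|T-T'|>x]\quad\text{for all }x>0.\tag{B.2}$$
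The process $X_h/\sigma-\mathcal K_hW$ has standard deviation $O(h)$. Thus (F4) and (B.2) give
$$\mathsf d(\|X_h/\sigma_K\|_I)\le Ch\log n.\tag{B.3}$$

**Lemma B3.** *Let $nh/\log^3n\to\infty$ and $nh^5\log n\to0$.*

*(a) If $|h'/h-1|\le\varepsilon_n$, then $\|\Psi_{h'}-\Psi_h\|_\infty\le C(\varepsilon_n\log n+1/n)$.*

*(b) Let $\hat s(\cdot)$ and $\hat c$ be statistics and let $\vartheta\to0$. Suppose that, with probability $1-O(n^{-1}+\delta_n)$,*
$$\|\hat s-\sigma_K\|_I\le C\vartheta\quad\text{and}\quad|\Psi_{\hat h}(\hat c)-(1-\alpha)|\le C\vartheta\log n .$$
*Then the band $[\hat f(v;\hat h)\pm\hat c\,\hat s(v)(n\hat h)^{-1/2}]$ has coverage error $O(\{\rho+h+nh^5+\varepsilon_n+\vartheta\}\log n+\delta_n)$.*

**Proof.** Suppose that $n^{-1/2}x$ is regular and $|h'/h-1|\le\varepsilon_n$. Changing the bandwidth from $h$ to $h'$ changes $\varphi_v'$ by $O(\varepsilon_nh^{-3/2})$. Hence (A.1) gives
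$$\|\mathcal K_{h'}x\|_I\le C\sqrt{\log n},\qquad \|\mathcal K_{h'}x-\mathcal K_hx\|_I\le C\varepsilon_n\sqrt{\log n}.\tag{B.4}$$
Taking $x=W$ and using (B.2) proves (a).

For (b), apply Lemma B1 to linear combinations of the $\varphi_v$. In the positive semidefinite order, the covariance of $\mathcal K_hG$ is at most that of $X_h+C_0\mathcal J_hR$. By (F5), and by Lemma B2 applied conditionally on $R$,
$$\Pr[\mathcal K_hG\in\mathcal A_t]\ge\Pr[X_h+C_0\mathcal J_hR\in\mathcal A_t]\ge\Pr[X_h\in\mathcal A_t]-Ch\log n\;\mathrm E\|R\|_J^2 .$$
The same holds with $X_h$ and $\mathcal K_hG$ interchanged. Together with (B.3), this gives $\mathsf d(\|\mathcal K_hG/\sigma_K\|_I)\le Ch\log n$.

Next consider the bias. Let $r:=\sqrt n(f_h-f)$ on a small fixed neighborhood of $I$, and $r:=0$ elsewhere. Since $K$ is symmetric and $f''$ is Lipschitz, both $r$ and $r'$ are $O(\sqrt n\,h^2)$ on that neighborhood. Therefore
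$$\sqrt{nh}(f_h-f)=\mathcal J_hr+O(\sqrt{nh^7})\ \text{ on }I,\qquad h\|r\|_\infty^2\le Cnh^5,\qquad \sqrt{nh^7}\le h+nh^5 .$$
Lemma B2, Theorem 1 and (B.2) now show that $T:=\|\sqrt{nh}\{\hat f(\cdot;h)-f\}/\sigma_K\|_I$ satisfies
$$\mathsf d(T)\le C(\rho+h+nh^5)\log n .$$

Let $\hat T$ be $T$ with $(h,\sigma_K)$ replaced by $(\hat h,\hat s)$. By Lemma A4, (B.4) applies to $x=\sqrt n(\hat F-F)$. Since $\partial f_h/\partial h=O(h)$, the standardized bias changes by $O(\varepsilon_n\sqrt{nh^5})$. Thus $|\hat T-T|\le C(\varepsilon_n+\vartheta)\sqrt{\log n}$ with probability $1-O(n^{-1}+\delta_n)$. By (B.2), $\mathsf d(\hat T)$ has the order stated in (b).

By (a), with the same probability, $\hat c$ lies in the nonrandom interval
$$\{t:|\Psi_h(t)-(1-\alpha)|\le C(\vartheta+\varepsilon_n)\log n+C/n\}.$$
Bounding $\Pr[\hat T\le\hat c]$ by means of the endpoints of this interval proves (b). ∎

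**Proof of Theorem 4.** Apply Lemma B3(b) with $\hat s=\hat\sigma\|K\|_2$ and $\hat c=c_{1-\alpha}(\hat h)$. By Theorem 3, we may take $\vartheta=\ell^{1/3}$, which is at most $\max(h,\rho)$. This proves the first statement.

If $\int u^2K=0$, the standardized bias is $O(\sqrt{nh^7})$ at every bandwidth of order $h$. In the proof of Lemma B3, take $r=0$ and account for the bias through (B.2). This proves the second statement. ∎

**Proof of Theorem 5.** On the high-probability events of Appendix A, the bounds below hold simultaneously for all bandwidths within a factor of two of $(h,b)$. We therefore write $(h,b)$ for $(\hat h,\hat b)$.

*Step 1: Bounds common to both parts.* Fix $v\in I$. Call $k$ *active* if $|\hat\Delta_k-v|\le h$. Let $\mathcal N_{dj}$ be the set of active $k$ with $D_k=d$ and $\epsilon_k\in\mathcal E_j^+$. By Lemma A3, every active index belongs to one of these sets, and for $k\in\mathcal N_{dj}$,
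$$|\check\epsilon_{kd'}-\tau_{d'}(e_j(v))|\le C_1h,\qquad d'=0,1 .$$
Call $i$ *near* if $|\epsilon_i-\tau_{D_i}(e_j(v))|\le C_1h$ for some $j$, and *far* otherwise. There are $O(nh)$ near indices, and they include all active ones. Consequently,
$$n^{-1}\sum_k|\varphi_v'(\hat\Delta_k)|=O(h^{-1/2}),\qquad n^{-1}\sum_k\varphi_v(\hat\Delta_k)^2=O(1),\qquad \hat f(v;h)=O(1).$$

We record three facts about $\hat q_{ki}$.

* For far $i$, the indicator in $\hat q_{ki}$ is constant over $k\in\mathcal N_{0j}\cup\mathcal N_{1j}$.
* Over that set, $\hat R_k=\sum_d\hat H_d(\check\epsilon_{kd})$ varies by $O(h)$ and stays in $[c,1-c]$.
* By the bounds on $\hat\zeta_d$ in the proof of Theorem 3, $\hat\xi_k\in[c,C]$, and $\hat\xi_k$ varies by $O(h+\sqrt{\ell/b})$ over $\mathcal N_{dj}$.

In particular, $U_i(v)=O(h^{-1/2})$ for all $i$.

The last term of $\hat V(v)$ equals
$$\varpi\,\frac{n-1}{n-2}\cdot\frac1n\sum_iU_i(v)^2-\varpi\,\Omega(v),\qquad \Omega(v):=\frac{\sum_i\sum_{k\ne i}Q_{ki}(v)^2}{n(n-1)(n-2)}.\tag{B.5}$$
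For active $k$, $n^{-1}\sum_i\hat q_{ki}^2=\hat\xi_k^2\hat R_k(1-\hat R_k)$ lies in $[c,C]$. By Lemma A4 and (A.1), $\int(\varphi_v')^2d\hat F=h^{-2}\{f(v)\|K'\|_2^2+o(1)\}$. Hence
$$c/(nh^2)\le\Omega(v)\le C/(nh^2).\tag{B.6}$$

*Step 2: Proof of (b).* The function $v\mapsto n^{-1}\sum_k\varphi_v(\hat\Delta_k)\hat\xi_k$ is $O(\sqrt h)$ on $I$. By the mean value theorem, there is a $v^*\in I$ with
$$n^{-1}\sum_k\varphi_{v^*}'(\hat\Delta_k)\hat\xi_k=O(\sqrt h).$$
Since $m=1$, the first two facts in Step 1 give $U_i(v^*)=O(\sqrt h)$ for far $i$. Thus $n^{-1}\sum_iU_i(v^*)^2=O(1)$. By (B.5) and (B.6), $\hat V(v^*)\le C-c/(nh^2)$, which is negative for large $n$.

*Step 3: The jackknife terms in (a).* From now on $\sqrt\ell=o(h)$. We claim that
$$\frac1n\sum_i\{U_i(v)-a(\epsilon_i)\varphi_v(\Delta_i)\}^2\le C\vartheta_n^2 .\tag{B.7}$$

Lemma A4 and (A.1) give
$$n^{-1}\sum_{k\in\mathcal N_{dj}}\varphi_v'(\hat\Delta_k)=\int\varphi_v'\,d\hat F_{dj}=O(\sqrt h+\sqrt\ell/h).$$
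With the three facts in Step 1, this shows that $U_i(v)=O(\vartheta_n)$ for far $i$. Also $\varphi_v(\Delta_i)=0$ for far $i$, provided $C_1$ is large enough.

For near $i$, we make five successive replacements in $U_i(v)$. Each cost is stated as a multiple of $h^{-1/2}$.

1. Replace $\hat\Delta_k$ by $\Delta_k$. By Lemma A3(a), the cost is $O(\sqrt\ell/h)$.
2. Replace $\hat\xi_k$ by $g_{1-D_k}'(\epsilon_k)/\gamma(\epsilon_k)$. The cost is $O(\sqrt{\ell/b}+b^2)$.
3. Replace $\hat R_k$ by $F_\epsilon(\epsilon_k)$. The cost is $O(\sqrt\ell)$.
4. Replace the indicator by $\mathbb 1(\epsilon_i\le\epsilon_k)$. This changes $O(n\sqrt\ell)$ terms, so the cost is $O(\sqrt\ell/h)$.
5. Replace the average over $k$ by the corresponding integral. The integrand has total variation $O(h^{-3/2})$, so the cost is $O(\sqrt\ell/h)$.

Since $\sum_dH_d'g_{1-d}'/\gamma=-a\Delta'$ on $\mathcal E$, the resulting integral is
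$$-\int\bar\varphi_v'(u)\,a(u)\{\mathbb 1(\epsilon_i\le u)-F_\epsilon(u)\}\,du=a(\epsilon_i)\varphi_v(\Delta_i)+O(\sqrt h).$$
Each near index thus has error $O(h^{-1/2}\vartheta_n)$. Near indices form a fraction $O(h)$ of the sample, so (B.7) follows.

*Step 4: Proof of (a).* Lemma A3(a) gives $n^{-1}\sum_i\{\varphi_v(\hat\Delta_i)-\varphi_v(\Delta_i)\}^2\le C\ell/h^2$. Combining this with (B.5)–(B.7) and (A.1),
$$\hat V(v)=\frac1n\sum_i\{1+\varpi a(\epsilon_i)^2\}\varphi_v(\Delta_i)^2+O(\vartheta_n)=\sigma_K^2(v)+O(\vartheta_n).$$
Let $S^\circ(v):=n^{-1/2}\sum_i\nu_i\{1+\pi_ia(\epsilon_i)\}\varphi_v(\Delta_i)$. The same bounds show that, given the data, $\hat S-S^\circ$ is a centered Gaussian process with standard deviation $O(\vartheta_n)$.

For $t\in J$, define
$$\hat\Lambda(t):=\frac1n\sum_i\{1+\pi_ia(\epsilon_i)\}^2\,\mathbb 1(\min J<\Delta_i\le t),\qquad \Lambda(t):=\int_{\min J}^t\sigma^2 .$$
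Since $\omega_0^2+\omega_1^2=1+\varpi a^2$, regularity of $\hat M_{dz}-M_{dz}$ gives $\|\hat\Lambda-\Lambda\|_J=O(\sqrt\ell)$. As $\sigma^2\ge c$, the generalized inverses also differ by $O(\sqrt\ell)$, where each is set equal to $\max J$ beyond its range.

Given the data, $S^\circ$ has the law of $\int_0^\infty\varphi_v(\hat\Lambda^{-1}(x))\,dW(x)$. Likewise, $X_h$ has the law of $\int_0^\infty\varphi_v(\Lambda^{-1}(x))\,dW(x)$. The difference between these two integrals has standard deviation $O(\sqrt\ell/h)$.

By (F4), (B.2) and (B.3), the conditional distribution function of $\|\hat S/\hat V^{1/2}\|_I$ is therefore uniformly within $C\vartheta_n\log n$ of $\Psi_{\hat h}$. As $\Psi_{\hat h}$ is continuous, $|\Psi_{\hat h}(z^{\mathsf{jmb}})-(1-\alpha)|\le C\vartheta_n\log n$. Lemma B3(b), with $\hat s=\hat V^{1/2}$ and $\vartheta=\vartheta_n\ge\rho+h$, completes the proof. ∎
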